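# Recognizing multi-unit assignment valuations among M♮-concave functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-unit assignment valuations are the functions represented by lists of positive bids in the product-mix auction. Suppose that an integer-valued M♮-concave function in $n$ variables is given by a value oracle. We decide whether it can be represented by at most $m$ bids in $(n+m)^{O(\sqrt m)}$ time, up to a factor polynomial in the bit length, and show that $2^{\Omega(\sqrt m)}$ queries are necessary in the worst case. Nondecreasing assignment valuations with generic positive weights are recognized in polynomial time. We also show that a nondegenerate assignment valuation is determined, among all M♮-concave functions, by its bivariate restrictions.

**Keywords** Assignment valuation · Product-mix auction · Discrete concave function · Query complexity

**Mathematics Subject Classification** Primary 90C27 · Secondary 68Q25

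## 1 Introduction

A multi-unit valuation assigns a value to each multiset of goods from $N=\{1,\dots,n\}$. We study the valuations given by a finite set $V$, weights $w:V\times N\to\mathbb R$, and supplies $\varphi:V\to\mathbb Z_{++}$. Put
$$\Phi=\varphi(V),\qquad T_\Phi=\{x\in\mathbb Z_+^n\mid x(N)\le\Phi\},$$
where the value of a vector on a set is the sum of its entries there. The *assignment valuation* $g:T_\Phi\to\mathbb R$ is
$$g(x)=\max\Big\{\sum_{i,j}w(i,j)y(i,j)\ \Big|\ y\in\mathbb Z_+^{V\times N},\ \sum_{i}y(i,j)=x(j)\ (j\in N),\ \sum_{j}y(i,j)\le\varphi(i)\ (i\in V)\Big\}.$$
We call the elements of $V$ *bids*, and assume that their weight vectors are distinct.

These are the valuations expressible by positive bids in the product-mix auction [6]. They form a proper subclass of the strong-substitutes valuations, that is, of the M♮-concave functions [8]. The other strong-substitutes valuations require negative bids [1]. Otsuka and Shioura [9] asked how a bidder can find out whether its valuation is an assignment valuation, and solved this problem for $n=2$ in $O(\Phi^2)$ time.

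For general $n$, the domain has $\binom{n+\Phi}{n}$ points. If nothing is known about the input, essentially all values must be read. The question is whether M♮-concavity helps. We therefore consider the following Assignment Valuation Checking Problem (AVCP):

> given positive integers $n,\Phi,m$ and a value oracle for a nondecreasing M♮-concave function $f:T_\Phi\to\mathbb Z$ with $f(0)=0$, decide whether $f$ is an assignment valuation with at most $m$ bids, and if so, find the bids.

Taking $m=\Phi$ puts no restriction on the bids. Monotonicity can always be achieved by adding a linear function (Sect. 2.1). Let $W=\max\{1,f(\chi_1),\dots,f(\chi_n)\}$, where $\chi_j$ is the $j$th unit vector.

A cycle in the complete bipartite graph on $V$ and $N$ is *balanced* if the alternating sum of its edge weights is zero. We use the following genericity condition, which allows any number of zero weights:

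**(G)** no cycle consisting of at most eight edges, all of positive weight, is balanced.

**Theorem 1.1** *Let $f$ be an input of (AVCP).*

(i) *(AVCP) can be solved deterministically in $(n+m)^{O(\sqrt m)}\,\mathrm{poly}(\log\Phi,\log W)$ time.*

(ii) *Whether $f$ is an assignment valuation with at most $m$ bids satisfying (G) can be decided in $\mathrm{poly}(n,m,\log\Phi,\log W)$ time, and the bids can be found within this time.*

If the positive weights on a fixed graph are drawn independently and uniformly from $\{1,\dots,K\}$, then (G) fails with probability $O(n^4m^4/K)$. The next theorem shows that $\sqrt m$ in (i) cannot be replaced by a smaller power of $m$. A logarithmic gap in the exponent remains.

**Theorem 1.2** *Let $n\ge3$ and $m=\Phi=2n(n+1)$. Every algorithm for (AVCP), even a randomized one with error probability $1/3$, needs at least $2^n/3=2^{\Omega(\sqrt m)}$ queries in the worst case on instances with $W\le18$.*

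Our method also relates the multivariate case to the bivariate one. The *bivariate* (resp., *trivariate*) *restrictions* of $f$ are its restrictions to the two-dimensional (resp., three-dimensional) faces of the simplex $T_\Phi$. In Sect. 2.2 we define *nondegenerate* assignment valuations by a condition that holds for all $w$ outside finitely many hyperplanes.

**Theorem 1.3** *Let $n\ge3$, and let $f:T_\Phi\to\mathbb R$ be M♮-concave with $f(0)=0$.*

(i) *If $f$ has the same bivariate restrictions as a nondegenerate assignment valuation $g$, then $f=g$.*

(ii) *The function $f$ is a nondegenerate assignment valuation if and only if all its trivariate restrictions are.*

Statement (i) fails without nondegeneracy (Lemma 3.4), and "trivariate" in (ii) cannot be replaced by "bivariate" (Example 3.2).

To prove Theorems 1.1 and 1.3, we compare the indirect utility functions of $f$ and of a candidate $g$, and take an extreme price vector at which they differ. Submodularity then forces a pattern of ties among the bids of $g$. Such a pattern either needs many bids or gives a short description of the price vector.

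We close the introduction with related work. Goldberg, Lock, and Marmolejo-Cossío [4] find the bids in polynomial time when the input is promised to be an assignment valuation. The first step of our algorithm is a variant of their method. What is new is the verification of the resulting candidate. For general strong-substitutes valuations and fixed $n$, they obtain the query complexity $\Theta(B\log W+B^n)$, where $B$ counts both positive and negative bids. Our lower bound uses the idea of their "island gadget," which changes demand only locally.

Lin and Tran [7] characterize products of tropical linear forms, and thus assignment valuations, by a condition on every maximizer set. Their algorithms are exponential in $n$. Fink and Olarte [3] give a characterization of this kind for transversal valuated matroids. Chakrabarty and Huang [2] reconstruct coverage functions and test them approximately, and Corollary 3.5 gives an exact test for submodular inputs. To our knowledge, no bound for (AVCP) that is subexponential when $n$ and $m$ grow together was known. Theorem 1.3 was suggested by Horrocks' criterion [5], by which the splitting of a vector bundle on projective space can be tested on a plane. We do not use that result.

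## 2 Preliminaries

We add a dummy good $0$, which stands for unused supply, and put
$$E=N\cup\{0\},\qquad x(0)=\Phi-x(N),\qquad w(i,0)=0.$$
Price vectors belong to $\mathbb R^E$, and $\langle p,x\rangle=\sum_{j\in E}p(j)x(j)$. We write $\chi_A$ for the characteristic vector of a set $A$, and $\mathbf 1$ for the all-one vector. For a function $u$ of prices, let $\Delta_ju(p)=u(p+\chi_j)-u(p)$. A function on a product of integer intervals is submodular if and only if $\Delta_j\Delta_lu\le0$ for all $j\ne l$.

### 2.1 M♮-concave function and indirect utility

A function $f:T_\Phi\to\mathbb R$ is *M♮-concave* if the following holds. For all $x,y\in T_\Phi$ and $j\in E$ with $x(j)>y(j)$, there is $l\in E$ with $x(l)<y(l)$ such that $f(x)+f(y)$ does not decrease when one unit is moved from $j$ to $l$ in $x$ and from $l$ to $j$ in $y$.

The *indirect utility* of $f$ is the convex function
$$u_f(p)=\max\{f(x)-\langle p,x\rangle\mid x\in T_\Phi\},$$
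and $D_f(p)$ denotes the set of maximizers. Note that $u_f(p+\mathbf 1)=u_f(p)-\Phi$.

**Proposition 2.1** (see [8, Chaps. 6, 8, and 10]) *Let $f:T_\Phi\to\mathbb R$ be M♮-concave.*

(i) *The function $u_f$ is submodular, and it can be evaluated with $\mathrm{poly}(n,\log\Phi)$ oracle calls and arithmetic operations.*

(ii) *We have $x\in D_f(p)$ if adding, removing, or exchanging one unit cannot increase $f(x)-\langle p,x\rangle$.*

(iii) *If $f$ is integer-valued, then $\inf_{p\in\mathbb Z^E}\{u_f(p)+\langle p,x\rangle\}$ equals $f(x)$ on $T_\Phi$, and equals $-\infty$ at all other integral vectors.*

(iv) *Conversely, let $u:\mathbb Z^E\to\mathbb Z$ be submodular with $u(p+\mathbf 1)=u(p)-\Phi$. If $f'(x)=\inf_{p\in\mathbb Z^E}\{u(p)+\langle p,x\rangle\}$ is finite exactly on $T_\Phi$, then $f'$ is M♮-concave and $u_{f'}=u$ on $\mathbb Z^E$.*

For $y\in T_{\Phi-2}$ and distinct $j,l\in N$, the exchange property gives
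$$f(y+2\chi_j)-f(y+\chi_j)\ \le\ f(y+\chi_j+\chi_l)-f(y+\chi_l)\ \le\ f(y+\chi_j)-f(y).\tag{2.1}$$
Hence the marginal value $f(x+\chi_j)-f(x)$ is largest at $x=0$ and smallest at $x=(\Phi-1)\chi_j$. In particular, $2n$ queries yield a constant $C$ such that $f(x)+Cx(N)$ is nondecreasing. For an assignment valuation, this change adds $C$ to all weights on $V\times N$.

Define the box
$$Q=\{p\in\mathbb Z^E\mid p(0)=0,\ 0\le p(j)\le W\ (j\in N)\}.$$

**Proposition 2.2** *Let $f,g:T_\Phi\to\mathbb Z$ be M♮-concave functions with all marginal values in $[0,W]$. If $u_f=u_g$ on $Q$, then $f=g$.*

*Proof* Let $x\in T_\Phi$. Define $p\in Q$ by setting, for $j\in N$, $p(j)=f(x)-f(x-\chi_j)$ if $x(j)>0$ and $p(j)=W$ otherwise. Removing a unit from $x$ does not change $f(x)-\langle p,x\rangle$. By (2.1) and the bound $W$, adding a unit does not increase it.

Exchanging $j$ for $l$ does not increase it either, because
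$$f(x-\chi_j+\chi_l)-f(x-\chi_j)\le p(l).$$
This is clear if $x(l)=0$, and otherwise follows from the first inequality of (2.1) with $j$ and $l$ interchanged. Thus $x\in D_f(p)$, and
$$f(x)=u_f(p)+\langle p,x\rangle=u_g(p)+\langle p,x\rangle\ge g(x).$$
The reverse inequality follows by symmetry. □

### 2.2 Properties of assignment valuations

Let $g$ be an assignment valuation. For $i\in V$, let
$$u_i(p)=\max_{j\in E}\{w(i,j)-p(j)\},$$
and let $J_i(p)\subseteq E$ be the set of goods attaining this maximum. The maximization defining $u_g$ separates over the bids, so
$$u_g=\sum_{i\in V}\varphi(i)u_i.\tag{2.2}$$
It follows that, for $\varepsilon>0$,
$$u_g(p-\varepsilon\chi_0)-u_g(p)=\int_0^\varepsilon\varphi\big(\{i\mid w(i,j)\le p(j)-p(0)+t\ \ (j\in N)\}\big)\,dt.\tag{2.3}$$
Thus $g$ determines the distribution function of its bids, and so its representation is unique (cf. [1, 7]). The integrand is a nonnegative combination of products of nondecreasing zero–one functions of $p(1),\dots,p(n)$. For $n\ge2$ we therefore have
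$$\Delta_0\Delta_1\Delta_2u_g\le0.\tag{2.4}$$

If $w$ and $p$ are integral, then $u_i(p+\chi_A)$ equals $u_i(p)-1$ when $J_i(p)\subseteq A$, and equals $u_i(p)$ otherwise. In this case
$$\Delta_j\Delta_lu_g(p)=-\varphi\big(\{i\mid J_i(p)=\{j,l\}\}\big)\qquad(j\ne l).\tag{2.5}$$

A *tie cycle of length* $r\ge2$ consists of distinct bids $i_1,\dots,i_r$ and distinct goods $j_1,\dots,j_r\in E$ such that, for some $p\in\mathbb R^E$,
$$\{j_s,j_{s+1}\}\subseteq J_{i_s}(p)\qquad(s=1,\dots,r),$$
where $j_{r+1}=j_1$. Summing the equations $w(i_s,j_s)-w(i_s,j_{s+1})=p(j_s)-p(j_{s+1})$ shows that its $2r$ edges have alternating weight sum zero. A tie cycle is *short* if $r\le4$, and $g$ is *nondegenerate* if it has no short tie cycle.

For $F\subseteq E$ with $|F|\ge2$, let $f_F$ be the restriction of $f$ to the face $\{x\in T_\Phi\mid x(j)=0\ (j\in E\setminus F)\}$. Taking any element of $F$ as the dummy good, we regard $f_F$ as a function in $|F|-1$ variables. It is M♮-concave if $f$ is. We call $f_F$ an assignment valuation if it is one up to an additive constant, and regard its bids as vectors in $\mathbb R^F$ modulo $\mathbf 1$. The choice of the dummy good is then immaterial.

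The bids of $g_F$ are obtained by restricting those of $g$ and merging equal ones. If $g$ is nondegenerate, then no merging occurs, since it would give a tie cycle of length two. Moreover, $g_F$ is then nondegenerate. Both facts follow by giving very high prices to the goods outside $F$.

## 3 Characterization of assignment valuations and algorithm

In this section we derive the main theorems from three lemmas. The first lemma is Theorem 1.3 (i) for integral data.

**Lemma 3.1** *Let $f:T_\Phi\to\mathbb Z$ be M♮-concave, and let $g:T_\Phi\to\mathbb Z$ be a nondegenerate assignment valuation with integral weights. If $f$ and $g$ agree on all faces of dimension at most two, then $f=g$.*

The proof is given in Sect. 4.

*Proof of Theorem 1.3* (i) Fix $n,\Phi,V,\varphi$. The pairs $(f,w)$ that are counterexamples form a set defined by a finite Boolean combination of homogeneous linear inequalities with rational coefficients. Here the price vector in the definition of a tie cycle is removed by Fourier–Motzkin elimination. If this set is nonempty, then it contains a rational point, and hence an integral one. This contradicts Lemma 3.1.

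(ii) Necessity was noted in Sect. 2.2. Suppose that all trivariate restrictions are nondegenerate assignment valuations. For $F'\subseteq F$ with $|F'|\ge2$ and $|F|\le4$, uniqueness of the representation shows that restriction is a supply-preserving bijection from the bids of $f_F$ to those of $f_{F'}$.

Let $V$ and $\varphi$ be the bids and supplies of $f_{\{0,1\}}$. Each $i\in V$ extends uniquely to a bid of $f_{\{0,1,j\}}$. Normalizing the entry at $0$ to be zero defines $w(i,j)$ for all $j$. Call $F$ *good* if $i\mapsto w(i,\cdot)|_F$ is a supply-preserving bijection from $V$ to the bids of $f_F$.

The sets $\{0,1,j\}$ are good, and so is every subset of a good set with at least two elements. If two good triples share two elements, then their union is good. Indeed, the unique extension of a bid from the common pair to the union restricts to its unique extensions to the two triples. These rules show successively that all sets $\{0,1,j,l\}$ are good, then all triples containing $0$, all quadruples containing $0$, all triples, and all quadruples.

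Let $g$ be represented by $w$ and $\varphi$. A short tie cycle uses at most four goods, so $g$ is nondegenerate. For each triple $F$, the function $f_F-g_F$ is constant. The constant is zero if $0\in F$, since $f(0)=g(0)$. Hence $f=g$ at all vertices of $T_\Phi$, and the other constants vanish as well. Now (i) gives $f=g$. □

**Example 3.2** Let $n=\Phi=3$ and $f(x)=|\{j\in E\mid x(j)>0\}|-1$. This function is separable concave in $x(0),\dots,x(3)$, and hence M♮-concave. For each triple $F$, the function $f_F$ is the assignment valuation with bids $\chi_j$ $(j\in F)$ and unit supplies.

Each such $f_F$ is nondegenerate. The three bids have distinct weight differences on any pair of goods, which excludes tie cycles of length two. A tie cycle of length three would give two maximum-weight perfect matchings in the identity matrix.

If $f$ were an assignment valuation, each of its bids would be a vector in $\mathbb R^4$ in which any three entries are, in some order, $\alpha+1,\alpha,\alpha$ for some $\alpha$. The two entries $\alpha$ force the fourth entry to be $\alpha+1$, which produces the forbidden triple $\alpha+1,\alpha+1,\alpha$. Thus $f$ is not an assignment valuation. □

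We next describe a family of test prices that also works for degenerate bids. Let $w:V\times N\to\{0,\dots,W\}$. Given $s\le n$, $S\subseteq\{1,\dots,s\}$, $I\subseteq V$, and parameters $(z,t)\in[0,W]^S\times[0,W]^I$, define a price vector by $p(0)=0$ and
$$p(j)=\begin{cases}z(j)&(j\in S),\\ W&(1\le j\le s,\ j\notin S),\\ \max\big(\{0\}\cup\{w(i,j)-t(i)\mid i\in I\}\big)&(j>s).\end{cases}\tag{3.1}$$
Let $P(k,c)$ be the set of all these vectors with $|S|=k$ and $|I|\le c$.

**Lemma 3.3** *Let $w$ be as above, let $\varphi:V\to\mathbb R$, and define $u_g$ by (2.2). Let $1\le k\le n$ and $c\ge0$, and assume one of the following:*

(a) *$k(k-1)>2|V|$ and $c=k$;*

(b) *$w$ satisfies (G), $k=3$, and $c=1$;*

(c) *$k=n$.*

*If a submodular function $u:Q\to\mathbb R$ agrees with $u_g$ on $P(k,c)\cap Q$, then it agrees with $u_g$ on $Q$.*

The proof is given in Sect. 5. Since $\varphi$ may take negative values, the lemma also applies to lists containing negative bids. It leads to the following algorithm.

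**Algorithm for Checking Assignment Valuation**

**Step 1:** [Find a candidate] Start with $V=\emptyset$. For the current list $V$ and $p\in Q$, write
$$R(p)=u_f(p-\chi_0)-u_f(p)-\varphi(\{i\in V\mid w(i,\cdot)\le p\}).$$
While $\varphi(V)<\Phi$ and $|V|<m$, do the following. Start from $p=W\chi_N$. For $j=1,\dots,n$, lower $p(j)$ by binary search in $\{0,\dots,W\}$, keeping $R(p)>0$. Then add a bid with weight vector $p$ and supply $R(p)$. If $\varphi(V)\ne\Phi$ at the end, answer "no." Otherwise, let $g$ be the assignment valuation found.

**Step 2:** [Choose the test prices] If $w$ satisfies (G), put $(k,c)=(3,1)$. Otherwise, put $k=c=\lceil\sqrt{2m}\,\rceil+1$. Replace $k$ by $\min\{k,n\}$.

**Step 3:** [Verify the candidate] If $u_f=u_g$ on $P(k,c)$, output the bids of $g$. Otherwise, answer "no."

*Proof of Theorem 1.1* We first prove correctness. All marginal values of $f$ lie in $[0,W]$, so $R(W\chi_N)=\Phi-\varphi(V)$. Hence each round of Step 1 starts with $R(p)>0$ and produces a positive integral supply.

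Suppose that $f$ is an assignment valuation with at most $m$ bids. Each of its weights for good $j$ is a difference $f((r+1)\chi_j)-f(r\chi_j)$, and so is an integer in $[0,W]$. By (2.3) and induction on the rounds, $R(p)$ is the total supply of the undiscovered bids whose weight vectors are at most $p$. Thus $R$ is monotone, and each binary search finds the least feasible value. At the end of a round, any undiscovered weight vector that is at most $p$ equals $p$, since otherwise some coordinate could have been lowered further. Therefore Step 1 finds the representation of $f$, and Step 3 outputs it.

Conversely, if Step 3 outputs the bids of $g$, then $f=g$ by Proposition 2.1 (i), Lemma 3.3, and Proposition 2.2.

We now analyze the running time. Step 1 evaluates $u_f$ at $O(nm\log(W+1))$ points, and Step 2 inspects $O(n^4m^4)$ cycles. In Step 3 there are at most $n^{k+1}(m+1)^c$ choices of $(s,S,I)$. Fix one choice, and consider its parameter cube, which has dimension $d\le k+c$.

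Each of the quantities $p(j)$ and $w(i,j)-p(j)$ is given, at every point of the cube, by one of $\mathrm{poly}(n,m)$ explicit affine forms in $(z,t)$. Cut the cube by all hyperplanes on which two distinct forms agree. On each resulting $d$-dimensional cell, both $p(z,t)$ and $u_g(p(z,t))$ are affine. Hence $u_f(p(z,t))-u_g(p(z,t))$ is convex on the cell.

A convex function on a polytope that vanishes at all vertices is nonpositive. If it also vanishes at an interior point, then it vanishes identically. It therefore suffices to compare $u_f$ and $u_g$ at the vertices and at one interior point of each cell.

There are $(n+m)^{O(d)}$ such points, and they can be chosen with polynomial bit length. The vertices are found by solving $d\times d$ linear systems. The cells and interior points are found by inserting the hyperplanes one at a time and using linear programming. By Proposition 2.1 (i), the total time is
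$$(n+m)^{O(k+c)}\,\mathrm{poly}(\log\Phi,\log W).$$
This proves (i). For (ii), modify Step 2 to answer "no" when $w$ violates (G). This is correct because the representation is unique. □

The lower bound rests on the next lemma, which is proved in Sect. 6.

**Lemma 3.4** *Let $n\ge3$ and $\Phi=2n(n+1)$. There are an assignment valuation $g$ with $\Phi$ bids and weights in $\{1,\dots,18\}$, and a set $X\subseteq T_\Phi$ with $|X|=2^n$, such that the following hold for every $x\in X$:*

(i) *$x(j)>0$ for all $j\in E$;*

(ii) *decreasing the single value $g(x)$ by one gives a nondecreasing M♮-concave function that is not an assignment valuation.*

By (i), each of these functions agrees with $g$ on all proper faces of $T_\Phi$.

*Proof of Theorem 1.2* The algorithm must accept $g$ with probability at least $2/3$, and each modified function with probability at most $1/3$. Its behavior on $g$ and on the function modified at $x$ is the same until it queries $x$. On input $g$, it therefore queries each $x\in X$ with probability at least $1/3$. □

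Lemma 3.3 also applies to set functions. A *coverage function with $m$ elements* has the form $Y\mapsto\varphi(\{i\mid A_i\cap Y\ne\emptyset\})$, with sets $A_1,\dots,A_m\subseteq N$ and positive real numbers $\varphi(i)$.

**Corollary 3.5** *Whether a submodular function $\rho:2^N\to\mathbb R$ is a coverage function with at most $m$ elements can be decided with $(n+m)^{O(\sqrt m)}$ value queries.*

*Proof* The algorithm of [2, Theorem 2.2] reconstructs a coverage function with at most $m$ elements from $O(nm)$ queries. Run it on $\rho$, and reject if it exceeds this bound or does not return such a function.

For the candidate obtained, put $W=1$ and $w(i,\cdot)=\chi_{A_i}$. For $p\in Q$, the value $u_g(p)$ is the value of the candidate at $Y(p)=\{j\in N\mid p(j)=0\}$. Apply Lemma 3.3 to $u(p)=\rho(Y(p))$, with $k,c$ as in Step 2. A vector in $P(k,c)\cap Q$ is determined by $s$, $S$, $z\in\{0,1\}^S$, and the set $\{i\in I\mid t(i)=0\}$. This gives the bound. □

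## 4 Proof of Lemma 3.1

We begin with two propositions that are also used in Sect. 5. Assume that $w$ is integral. Let $u$ be a submodular function on a product of integer intervals in $\mathbb Z^E$, and put $h=u-u_g$.

For disjoint $S,T\subseteq E$, call $v$ an *$(S,T)$-corner* if $h(v)\ne0$, while $h(v+\chi_A-\chi_C)$ is defined and equals zero for all $A\subseteq S$ and $C\subseteq T$ with $A\cup C\neq\emptyset$.

**Proposition 4.1** *Let $v$ be an $(S,T)$-corner.*

(i) *If $h(v)>0$, then for all distinct $j,l\in S$ there is a bid $i$ with $J_i(v)=\{j,l\}$.*

(ii) *If $h(v)<0$, then for all $j\in S$ and $l\in T$ there is a bid $i$ with $J_i(v-\chi_l)=\{j,l\}$. This bid satisfies*
$$J_i(v)=\{j\},\qquad w(i,l)-v(l)=u_i(v)-1.\tag{4.1}$$

*Proof* If $\Delta_j\Delta_lh(p)>0$, then the submodularity of $u$ gives $\Delta_j\Delta_lu_g(p)<0$. By (2.5), some bid has $J_i(p)=\{j,l\}$. In case (i) we have $\Delta_j\Delta_lh(v)=h(v)>0$. In case (ii) we have $\Delta_j\Delta_lh(v-\chi_l)=-h(v)>0$, and (4.1) follows by raising the price of $l$ by one. □

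**Proposition 4.2** *Let $v$ be an $(S,T)$-corner. Suppose that either $h(v)>0$ and $|S|\ge3$, or $h(v)<0$ and $|S|,|T|\ge2$. Then there is a short tie cycle. If the domain of $u$ is $Q$, the cycle can be chosen so that all its edges have positive weight.*

*Proof* In the first case, apply Proposition 4.1 (i) to the three pairs from three goods of $S$. The resulting bids are distinct and form a tie cycle at $v$.

In the second case, take distinct $a,b\in S$ and distinct $c,d\in T$, and put $p=v-\chi_c-\chi_d$. For $j\in\{a,b\}$ and $l\in\{c,d\}$, let $i_{jl}$ be a bid given by Proposition 4.1 (ii). By (4.1) and integrality, $\{j,l\}\subseteq J_{i_{jl}}(p)$. Also by (4.1), the bids chosen for $a$ differ from those chosen for $b$.

For each $j\in\{a,b\}$, take the path $c,i_{jc},d$ if $i_{jc}=i_{jd}$, and the path $c,i_{jc},j,i_{jd},d$ otherwise. The two paths are internally disjoint and form a tie cycle of length at most four.

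If the domain is $Q$, then $0\notin S\cup T$, $v\ge0$, and $v(l)\ge1$ for $l\in T$. Each bid used has $0\notin J_i(v)$, so $u_i(v)\ge1$. Its edges in the cycle have weight $v(j)+u_i(v)$ with $j\in S$, or $v(l)+u_i(v)-1$ with $l\in T$. Both are positive. □

We now prove Lemma 3.1. Assume that $f\ne g$, and take a minimal set $F\subseteq E$ with $f_F\ne g_F$. Then $|F|\ge4$. Passing to these restrictions, we may assume that $F=E$, so $f$ and $g$ agree on all proper faces.

Consider $h=u_f-u_g$ on $\mathbb Z^E$. It is invariant under adding $\mathbf 1$, and it is not identically zero by Proposition 2.1 (iii). If $p(j)-p(l)$ is sufficiently large for some $j,l$, then all vectors in $D_f(p)\cup D_g(p)$ have $x(j)=0$, and so $h(p)=0$. Hence the support of $h$ is finite modulo $\mathbf 1$.

Choose distinct goods $a,b,c\in E$, and let $L=E\setminus\{a,b,c\}\ne\emptyset$. Let $v^+$ and $v^-$ lexicographically maximize
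$$\Big(p(a)-p(c),\ \ p(b)-p(c),\ \ \pm\sum_{l\in L}\big(p(l)-p(c)\big)\Big)$$
over the support of $h$, with the respective signs. Normalize them by $v^\pm(c)=0$. Then $v^+$ and $v^-$ agree on $\{a,b,c\}$.

Each of the moves $\chi_a$, $\chi_b$, $-\chi_c$, and $\pm\chi_l$ $(l\in L)$, with the respective sign, increases this triple lexicographically. Consequently,

- $v^+$ is a $(\{a,b\}\cup L,\{c\})$-corner;
- $v^-$ is a $(\{a,b\},\{c\}\cup L)$-corner.

Since $g$ is nondegenerate, Proposition 4.2 yields $h(v^+)<0$ and $h(v^-)>0$. By Proposition 4.1, there are bids $i_1,i_2,i_3$ with
$$J_{i_1}(v^+-\chi_c)=\{a,c\},\qquad J_{i_2}(v^+-\chi_c)=\{b,c\},\qquad J_{i_3}(v^-)=\{a,b\}.$$
Let $p$ agree with $v^+-\chi_c$ on $\{a,b,c\}$ and be very large on $L$. Then $J_{i_1}(p)=\{a,c\}$ and $J_{i_2}(p)=\{b,c\}$. For bid $i_3$, good $c$ is worse than $a$ and $b$ by at least one at $v^-$, so $J_{i_3}(p)\supseteq\{a,b\}$. The three bids are therefore distinct and form a tie cycle of length three. This contradiction proves Lemma 3.1.

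## 5 Proof of Lemma 3.3

Put $h=u-u_g$, and assume that $h$ is not identically zero on $Q$. For $s\le n$ and $S\subseteq\{1,\dots,s\}$ with $|S|=k$, let
$$Q(s,S)=\{p\in Q\mid p(j)=W\ \ (j\in\{1,\dots,s\}\setminus S)\}.$$
We have $Q(k,\{1,\dots,k\})=Q$. Among the pairs $(s,S)$ such that $h$ is not identically zero on $Q(s,S)$, choose one with $s$ largest. Every set $Q(n,S)$ lies in $P(k,c)$, so $s<n$. This already settles case (c).

Among the vectors $v\in Q(s,S)$ with $h(v)\ne0$, choose one maximizing
$$\sum_{j\in S}v(j)-\sum_{l>s}v(l),\tag{5.1}$$
and put $T=\{l>s\mid v(l)>0\}$.

**Claim 1** *The vector $v$ is an $(S,T)$-corner.*

*Proof of Claim 1* For $j\in S$, we have
$$\{p\in Q(s,S)\mid p(j)=W\}=Q\big(s+1,(S\setminus\{j\})\cup\{s+1\}\big).$$
By the choice of $s$, the function $h$ vanishes on this set. Hence $v(j)<W$ for all $j\in S$. Every vector $v+\chi_A-\chi_C$ in the definition of a corner therefore lies in $Q(s,S)$. It has a larger value of (5.1) than $v$, so $h$ vanishes there. □

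We must have $h(v)<0$. Otherwise, in case (a), Proposition 4.1 (i) gives $\binom k2>|V|$ distinct bids. In case (b), Proposition 4.2 gives a balanced cycle that violates (G).

**Claim 2** *There are $j\in S$ and $I\subseteq V$ with $|I|\le c$ such that $J_i(v)=\{j\}$ for all $i\in I$, and every $l\in T$ satisfies $w(i,l)-v(l)=u_i(v)-1$ for some $i\in I$.*

*Proof of Claim 2* In case (a), the $k$ sets $I_j=\{i\mid J_i(v)=\{j\}\}$ $(j\in S)$ are disjoint. One of them has at most $|V|/k<k$ elements, and it has the required property by Proposition 4.1 (ii).

In case (b), Proposition 4.2 and (G) imply $|T|\le1$. By Proposition 4.1 (ii), at most one bid is needed. □

For $i\in I$, put $t(i)=u_i(v)-1$. Since $0\notin J_i(v)$ and $u_i(v)\le W$, we have $t(i)\in[0,W]$. Let $l>s$. Then $l\notin J_i(v)$, so integrality gives
$$w(i,l)-t(i)\le v(l)\qquad(i\in I).$$
If $v(l)>0$, then equality holds for some $i\in I$ by Claim 2. Whether $v(l)$ is positive or zero, we obtain
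$$v(l)=\max\big(\{0\}\cup\{w(i,l)-t(i)\mid i\in I\}\big).$$
Thus $v$ has the form (3.1) with $z=v|_S$, and belongs to $P(k,c)\cap Q$. This contradicts $h(v)\ne0$ and proves Lemma 3.3.

## 6 Proof of Lemma 3.4

We first construct the functions without requiring monotonicity. For each pair $j<l$ in $E$ and each $\delta\in\{-3,-1,1,3\}$, define $\beta\in\mathbb Z^E$ by
$$\beta(j)=0,\qquad\beta(l)=\delta,\qquad\beta(r)=-7\quad(r\ne j,l).$$
Introduce a bid $(j,l,\delta)$ with unit supply and weight vector $\beta-\beta(0)\mathbf 1$. This gives $2n(n+1)$ distinct bids with weights in $[-7,10]$. Let $g$ be their assignment valuation. At any price vector in $[-1,3]^E$, only the goods $j$ and $l$ can be optimal for the bid $(j,l,\delta)$.

Let $q\in\{0,2\}^E$ with $q(0)=0$. By parity, every bid has a unique optimal good at $q$. Hence $D_g(q)$ consists of a single vector $x_q$. Each good is chosen by some bid with $\delta=\pm3$, so $x_q(j)>0$ for all $j\in E$.

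The $2^n$ vectors $x_q$ are distinct. Indeed, if $x_q=x_{q'}$, then an optimal assignment for this vector gives every bid a good that is optimal at both $q$ and $q'$. But the bid $(0,j,1)$ chooses $j$ if $q(j)=0$, and chooses $0$ if $q(j)=2$. Hence $q=q'$. Let $X$ be the set of these vectors.

Fix $q$. Let $e:\mathbb Z^E\to\{0,1\}$ be the indicator function of $q+\mathbb Z\mathbf 1$, and put $u=u_g-e$. We show that $u$ is submodular. For $j\ne l$, we have $-\Delta_j\Delta_le(p)\le1$. This value is positive only if $p$ equals $q-\chi_j$ or $q-\chi_l$ modulo $\mathbf 1$. At such $p$, we have $p(l)-p(j)\in\{-3,-1,1,3\}$, so some bid satisfies $J_i(p)=\{j,l\}$. Then $\Delta_j\Delta_lu_g(p)\le-1$ by (2.5). Thus $\Delta_j\Delta_lu\le0$ everywhere.

By Proposition 2.1 (iii), the function $f_q(x)=\inf_{p\in\mathbb Z^E}\{u(p)+\langle p,x\rangle\}$ is finite exactly on $T_\Phi$, where
$$f_q(x)=\min\{g(x),\ u_g(q)+\langle q,x\rangle-1\}.$$
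By integrality, $f_q$ is obtained from $g$ by decreasing the value at $x_q$ by one. By Proposition 2.1 (iv), $f_q$ is M♮-concave and $u_{f_q}=u$ on $\mathbb Z^E$.

On $[-1,3]^E$, each $u_i$ depends on only two coordinates, so $\Delta_0\Delta_1\Delta_2u_g(q)=0$. Since $n\ge3$, we have $\Delta_0\Delta_1\Delta_2e(q)=-1$. Therefore
$$\Delta_0\Delta_1\Delta_2u_{f_q}(q)=1,$$
and (2.4) shows that $f_q$ is not an assignment valuation.

Finally, add $8x(N)$ to $g$ and to every $f_q$. This affects neither M♮-concavity nor the property of being an assignment valuation. The weights of $g$ now lie in $\{1,\dots,18\}$, so its marginal values are at least one, and each $f_q$ is nondecreasing. This proves Lemma 3.4.
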